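\documentclass[a4paper]{article}
\usepackage[top=1in, bottom=1.25in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Tradeoff between Multiplicative and Additive Errors\\ in Deterministic Truthful Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic truthful mechanisms that place $k\ge 3$ facilities on $[0,1]$ so as to minimize the maximum distance of an agent from her nearest facility. Earlier work measures such mechanisms either by their approximation ratio, where the known results are negative, or by their additive error, where ignoring the reports is optimal up to a constant factor.

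We determine the whole tradeoff between the two measures. For every $\alpha\ge1$ and $k\ge3$, the least $\beta$ for which a maximum cost of $\alpha\cdot\OPT+\beta$ can be guaranteed, for every number of agents, is
\[
\Theta\!\left(\frac{1}{\alpha(\alpha+k)}\right),
\]
with absolute constants. The upper bound comes from a new, non-anonymous mechanism that uses no payments and no extra facilities. The lower bound holds for all deterministic truthful mechanisms once the number of agents is large enough in terms of $k$ and $\alpha$.
\end{abstract}

\section{Introduction}

A planner must build $k$ facilities along a street, and each resident will use the nearest one. The planner wants the longest trip to be short, but learns the residents' locations only from their reports. We look for deterministic mechanisms without money that are \emph{truthful}, meaning that no resident can shorten her own trip by lying.

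For one or two facilities, a truthful mechanism can stay within a factor $2$ of the optimum \cite{PT}. From three facilities on, no anonymous deterministic truthful mechanism has a bounded ratio \cite{FT14}. Golomb and Tzamos \cite{GT} argued that on a bounded domain the ratio gives too much weight to instances in which all distances are negligible, and proposed the additive error instead. They showed that on $[0,1]$ the best additive error is $\Theta(1/k)$. This order is attained by spacing the facilities evenly, without reading the reports.

Neither result tells the planner how much the reports are worth. Suppose that the residents live in $k$ tight clusters. An even spacing can leave them at distance about $1/k$ from the facilities, although the optimum is almost zero. The planner would like an error of a few meters on such instances, and would accept a multiplicative loss on the others. This calls for a guarantee of the form
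\[
\text{maximum cost}\ \le\ \alpha\cdot\OPT+\beta .
\]
The approximation ratio is the case $\beta=0$, and the additive error is the case $\alpha=1$. We ask which pairs $(\alpha,\beta)$ are compatible with truthfulness.

\subsection{Our Contributions}

Let $\beta_k(\alpha)$ be the infimum of the values $\beta$ for which, for every number of agents, some deterministic truthful mechanism for $k$ facilities on $[0,1]$ gives this guarantee.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that for all $k\ge3$ and $\alpha\ge1$,
\[
\frac{c_1}{\alpha(\alpha+k)}\ \le\ \beta_k(\alpha)\ \le\ \frac{c_2}{\alpha(\alpha+k)} .
\]
\end{theorem}

Thus a factor $\alpha\le k$ divides the error of the even spacing by $\Theta(\alpha)$, and beyond $\alpha=k$ the error falls quadratically (Figure~\ref{fig:results}). Equivalently, a planner who tolerates an additive error $\beta>0$ faces an optimal multiplicative factor of order $\max\{1,\min\{1/(k\beta),\,1/\sqrt\beta\}\}$.

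\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
 & $1\le\alpha\le k$ & $\alpha\ge k$\\ \hline
Lower bound (Theorem~\ref{thm:lower}) & $\Omega(1/(k\alpha))$ & $\Omega(1/\alpha^2)$\\ \hline
Upper bound (Section~\ref{sec:upper}) & $O(1/(k\alpha))$ & $O(1/\alpha^2)$\\ \hline
Even spacing \cite{GT} & $\Theta(1/k)$ & $\Theta(1/k)$\\ \hline
\end{tabular}
\caption{The additive error that accompanies a factor $\alpha$, for deterministic truthful mechanisms, the maximum cost, and $k\ge3$.}
\label{fig:results}
\end{figure}

\begin{itemize}
\item \emph{The lower bound.} We study how two nearby groups of agents share one facility. A pigeonhole argument on a tree finds a region, and five blocks of agents, for which the facility always goes to the group on the right. We show that this rule survives when a distant cluster is carried into the region in tiny steps, each made by a different agent. The rule then contradicts itself. Anonymity is not assumed, but the number of agents must be large in terms of $k$ and $\alpha$.

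\item \emph{The mechanism.} Hubs-and-Posts works at two scales. A serial dictatorship first reserves at most $k$ well separated points. Around them, the mechanism offers points of a fine grid whenever a covering number shows that it can afford them. Every agent receives her nearest offered point. The rules ensure that no agent can improve her best offer, and that at most $k$ offers are ever taken up.
\end{itemize}

\subsection{Related Work}

Moulin \cite{Moulin} characterized the truthful rules for one facility under single-peaked preferences, and Procaccia and Tennenholtz \cite{PT} began the study of their approximation ratios. Lu et al.\ \cite{LSWZ} and Fotakis and Tzamos \cite{FT14} developed the theory for two facilities, and the latter paper proved the impossibility for anonymous mechanisms mentioned above. That result needs only $k+1$ agents and also excludes ratios that grow with the number of agents, so our lower bound does not subsume it. See \cite{survey} for a survey.

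The closest work is that of Golomb and Tzamos \cite{GT}, whose bounds give $\frac1{6k}\le\beta_k(1)\le\frac1{2k-1}$. Nissim et al.\ \cite{NST} obtained additive guarantees for mechanisms that can force an agent to use a particular facility. Other ways around the impossibility are to restrict the instances \cite{FP} or to randomize. The randomized Equal Cost mechanism has ratio $2$ for the maximum cost for every $k$ \cite{FT13}, and randomized mechanisms for the social cost with more than two facilities were recently studied in \cite{AMS,Jia}.

We use several existing ideas. Option sets go back to Barber\`a and Peleg \cite{BP}, and were applied to groups of co-located agents in \cite{LSWZ,FT14}. Lemma~\ref{lem:mono} is an approximate version of Propositions 2.3 and 2.4 in the arXiv version of \cite{FT14}. Pushing a facility beyond the agent who asks for it, so that exaggeration does not pay, is an idea from the circle mechanism of \cite{LSWZ} and the Dictatorial mechanism of \cite{FT14}.

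\section{Model}

There are $n$ agents with a location profile $\bx=(x_1,\dots,x_n)\in[0,1]^n$. A \emph{mechanism} is a map $M:[0,1]^n\to[0,1]^k$ from reports to facility locations. All mechanisms in this paper are deterministic. For a point $t$, let $\cost_t(\bx)$ be the distance from $t$ to the nearest facility of $M(\bx)$. The mechanism is \emph{truthful} if $\cost_{x_i}(\bx)\le\cost_{x_i}(x_i',\bx_{-i})$ for all $\bx$, $i$ and $x_i'$.

The \emph{maximum cost} is $MC(\bx)=\max_i\cost_{x_i}(\bx)$, and $\OPT(\bx)$ is the least maximum cost of any placement of $k$ facilities. We call $M$ \emph{$(\alpha,\beta)$-approximate} if $MC(\bx)\le\alpha\OPT(\bx)+\beta$ for all $\bx$.

Fix the reports of all agents outside a nonempty group $X$. The \emph{option set} $O_X$ is the closure of the set of points that receive a facility under some joint report of $X$. The members of $X$ need not report the same point.

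\begin{observation}[\cite{LSWZ}]\label{obs}
Let $M$ be truthful. If $\bx'$ is obtained from $\bx$ by relocating some agents who were all at $t$, then $\cost_t(\bx)\le\cost_t(\bx')$. Consequently, when all of $X$ reports $t$, a facility is placed at a point of $O_X$ nearest to $t$.
\end{observation}

\begin{proof}
Relocate the agents one at a time. Each step is a misreport by an agent at $t$, so it cannot lower the cost of $t$.
\end{proof}

\section{The Lower Bound}

\begin{theorem}\label{thm:lower}
Let $k\ge3$, $\alpha\ge1$ and $n\ge5^{k+2}\lceil10^4\alpha^2(\alpha+k)\rceil$. No truthful mechanism for $n$ agents and $k$ facilities is $(\alpha,\beta)$-approximate with $\beta=10^{-4}/(\alpha(\alpha+k))$.
\end{theorem}

Throughout this section, suppose that $M$ is such a mechanism, and set
\[
\delta=\beta/\alpha,\qquad \gamma=2\beta,\qquad w=3\gamma,\qquad \sigma=100\alpha\beta,\qquad s=24\sigma=\frac{0.24}{\alpha+k}.
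\]

\subsection{Two Groups Sharing a Facility}

\begin{definition}[Pair profile]
In a \emph{pair profile}, two nonempty groups are at points $x\le y$ with $y-x<3w$, and the other agents form $k-1$ nonempty clusters of diameter at most $\delta$. The interval $[x,y]$ and the clusters are at mutual distances at least $\sigma$.
\end{definition}

A pair profile has $\OPT\le9\beta$, so every agent has cost at most $\sigma/10$. Each of the $k$ separated sets therefore has its own facility, and both groups use the same one, which we denote by $f(x,y)$. If $x=y$, then $\OPT\le\delta/2$ and all costs are at most $\gamma$. Since either group could report the location of the other, Observation~\ref{obs} gives
\begin{equation}\label{eq:hull}
x-\gamma\le f(x,y)\le y+\gamma .
\end{equation}
When $x=y-w$, it follows that
\begin{equation}\label{eq:win}
f(y-w,y)\ge y-\gamma\iff\cost_y\le\gamma\iff\cost_{y-w}\ge2\gamma .
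\end{equation}
If these conditions hold, we say that the right group \emph{beats} the left group \emph{at $y$}.

In the next two lemmas, the agents outside two groups $X,Y$ are fixed, and $J\subseteq[0,1]$ is an open interval such that placing the groups in $J$, less than $3w$ apart, always gives a pair profile.

\begin{lemma}\label{lem:mono}
Let $X$ be the left group and $Y$ the right group, both in $J$.
\begin{enumerate}
\item[(a)] If $f(x,y)>x+\gamma$, then $f(x',y)=f(x,y)$ for all $x'\in J\cap(y-3w,x]$.
\item[(b)] If $Y$ beats $X$ at $y$, then $Y$ beats $X$ at every $y'\le y$ with $y'-w\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Keep $Y$ at $y$. The point $f=f(x,y)$ is a point of $O_X$ nearest to $x$. If $f(x',y)\ne f$, then $O_X$ has a largest point $g$ below $f$, and $\mu=(g+f)/2$ lies in $[x',x]$. Note that $\mu-g=f-\mu>\gamma$. For $t$ slightly smaller than $\mu$ we get $f(t,y)=g<t-\gamma$, contradicting \eqref{eq:hull}.

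(b) By iteration we may assume that $y'\ge y-w$. Since $f(y-w,y)\ge y-\gamma>(y-w)+\gamma$, part (a) gives $f(y'-w,y)\ge y-\gamma$. If $f(y'-w,y')<y'-\gamma$, then the mirror image of (a) gives $f(y'-w,y)<y'-\gamma$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:hole}
Suppose that at every $y$ with $y-w,y\in J$ the right group wins in both orders: $Y$ beats $X$, and $X$ beats $Y$. If $Y$ is at a point $y$ with $[y-3w,y]\subseteq J$, then $O_X$ has no point in $J\cap(-\infty,y-\gamma)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mono}(a), $O_X$ is disjoint from $(y-3w,y-\gamma)$, an interval longer than $2w$. If the lemma fails, then the largest point $p\le y-3w$ of $O_X$ lies in $J$. It is the unique point of $O_X$ nearest to $p+w$, so placing $X$ at $p+w$ produces a facility at $p$. Now move $Y$ to $p$. Since $Y$ could move back, there is still a facility at $p$. Hence $X$ does not beat $Y$ at $p+w$, a contradiction.
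\end{proof}

\subsection{A Region Where the Right Group Always Wins}

Define $k+1$ \emph{sites} by $t_j=js$ for $0\le j\le k-2$, $t_{k-1}=2/3$ and $t_k=1$.

\begin{lemma}\label{lem:blocks}
There are an index $i\le k-2$, disjoint nonempty blocks of agents $B_1,\dots,B_5$, and a placement of all other agents that occupies exactly the $k-2$ sites other than $t_i,t_{i+1},t_{i+2}$, with the following property. Divide the five blocks into three nonempty groups $X,Y,C$ in any way. If $t_i+w<y$ and $y+\sigma\le c\le t_i+12\sigma$, then $Y$ beats $X$ at $y$ when $C$ is at $c$.
\end{lemma}

\begin{proof}
\emph{An unserved site.} Consider any profile that occupies exactly the $k+1$ sites. As $k\ge3$, we have $t_1-t_0=s$ and $\OPT\le s/2$. So all costs are at most $\alpha s/2+\beta<1/6$, and the sites $2/3$ and $1$ use two distinct facilities, both beyond $1/2$. The other $k-2$ facilities cannot meet all the $k-1$ disjoint intervals $(t_j-s/2,t_j+s/2)$, $j\le k-2$, which lie below $1/4$. Hence some site $t_j$ with $j\le k-2$ has cost at least $s/2$. Call one such $j$ the \emph{label} of the profile.

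\emph{Choosing the blocks.} Let $K=\lceil1/\delta\rceil$. Distribute the agents among the nodes of a complete $5$-ary tree of depth $k$, with at least $5K$ agents at each node. The bound on $n$ allows this. Each leaf defines a profile, in which the agents of a node $u$ are at $t_d$, where $d$ is the depth of the deepest common ancestor of $u$ and the leaf. All sites are occupied, so each leaf has a label.

For some $i\le k-2$ there is a node $v$ of depth $i$ each of whose children $v_1,\dots,v_5$ has a descendant leaf with label $i$. Otherwise we could descend from the root, passing at each depth $i\le k-2$ to a child with no such leaf, and reach a leaf with no label.

Let $\bx^b$ be the profile of a leaf with label $i$ below $v_b$. The agents outside the subtree of $v$ occupy $t_0,\dots,t_{i-1}$, in the same way in all five profiles. In $\bx^b$, the agents in the subtree of $v_b$ occupy $t_{i+1},\dots,t_k$, and the other agents in the subtree of $v$ are at $t_i$.

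Split the agents of the node $v$ itself into sets $W_1,\dots,W_5$, each of size at least $K$. Let $B_b$ consist of $W_b$ and the agents at $t_{i+1}$ and $t_{i+2}$ in $\bx^b$. Let $D_b$ be the possibly empty set of agents beyond $t_{i+2}$ in $\bx^b$. The required placement puts each $D_b$ as in $\bx^b$, and leaves the agents outside the subtree of $v$ at their sites.

\emph{A first win.} Fix $X,Y,C,y,c$ as in the statement, and choose $b$ with $B_b\subseteq Y$. Let $X'$ and $Y'$ be the groups at $t_i$ and $t_{i+1}$ in $\bx^b$. The set $O_{X'}$ is disjoint from $(t_i-s/2,t_i+s/2)$. It has a point within $\beta$ of $t_{i+1}$, because $\OPT=0$ when $X'$ reports $t_{i+1}$. So its first point $q$ to the right of $t_i$ satisfies $t_i+s/2\le q\le t_{i+1}+\beta$.

Moving $X'$ to $q-w$ produces a facility at $q$. By Observation~\ref{obs}, there is still a facility there after we move $Y'$ to $q$. The result is a pair profile in which $Y'$ beats $X'$ at $q$. By Lemma~\ref{lem:mono}(b) with $J=(t_i,t_{i+2}-\sigma)$, the group $Y'$ also beats $X'$ at $y$.

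\emph{Carrying the next cluster to $c$.} Start with $X'$ at $y-w$ and $Y'$ at $y$. By \eqref{eq:win} and Observation~\ref{obs}, as long as the profile remains a pair profile, the right group keeps winning under two operations:
\begin{itemize}
\item moving agents from $y-w$ to any points, which cannot lower $\cost_{y-w}$;
\item moving agents from any points to $y$, which cannot raise $\cost_y$.
\end{itemize}
Choose points $t_{i+2}=c_0>c_1>\dots>c_K=c$ with consecutive distances at most $\delta$. For $m=1,\dots,K$, move a new agent of $W_b$ from $y-w$ to $c_m$, and then move everyone at $c_{m-1}$ to $y$. Only members of $B_b$ have moved in these steps. Next move $C$ from $y-w$ to $c$, and move each $D_{b'}$ with $b'\ne b$ from $y-w$ to its prescribed sites. Finally, move all remaining members of $Y$ to $y$. The group $X$ stays at $y-w$ throughout, and every intermediate profile is a pair profile. The last profile is the one in the statement.
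\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the blocks and the placement given by Lemma~\ref{lem:blocks}, and translate coordinates so that $t_i=0$. Divide the blocks into any three nonempty groups $X,Y,C$. Put $C$ at $c\le12\sigma$ and $Y$ at $y$, where $6\sigma<y<\min\{9\sigma,c-\sigma\}$. Then:
\begin{enumerate}
\item[(i)] Whatever the members of $X$ report, there is no facility in $(0,y-\gamma)$.
\item[(ii)] If $X$ is at $5\sigma$, there is a facility within $\gamma$ of $y$.
\end{enumerate}
Statement (i) is Lemma~\ref{lem:hole} with $J=(0,c-\sigma)$. For (ii), note that $O_X$ has a point within $\gamma$ of $y$, since $X$ can report $y$. That point is less than $5\sigma$ away from $5\sigma$. So the points of $O_X$ nearest to $5\sigma$ lie in $(0,y+\gamma]$, and by (i) they lie in $[y-\gamma,y+\gamma]$.

Now keep $B_1$ at $5\sigma$, and let $U=B_2\cup B_3$ and $V=B_4\cup B_5$. Take $y\in(6\sigma+w,9\sigma)$, and put $B_4$ at $y$ and $B_5$ at $11\sigma$. If $U$ is at $y$, then (ii) gives a facility within $\gamma$ of $y$. Hence, if $U$ is at $y-w$, its cost is at most $w+\gamma$. By (i) with $X=B_1\cup U$, the facility that it uses is then within $\gamma$ of $y$. Moving $B_5$ to $y$ cannot raise $\cost_y$, so $V$ beats $U$ at $y$. The same argument with the blocks exchanged shows that $U$ beats $V$ at $y$.

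Lemma~\ref{lem:hole} therefore applies to $U$ and $V$ with $J=(6\sigma,9\sigma)$. It shows that the profile with $B_1$ at $5\sigma$, $U$ at $7\sigma$ and $V$ at $8.5\sigma$ has no facility in $(6\sigma,8.5\sigma-\gamma)$. By (ii), the same profile has a facility within $\gamma$ of $7\sigma$. This is a contradiction.
\end{proof}

\section{A Matching Mechanism}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For all $n,k\ge1$ and $\alpha\ge600$, there is a truthful mechanism for $n$ agents and $k$ facilities that is $(\alpha,\beta)$-approximate with $\beta=510/(\alpha(\alpha+k))$.
\end{theorem}

For $1\le\alpha<600$, fixed facilities at the points $(2i-1)/(2k)$ give maximum cost at most $1/(2k)=O(1/(\alpha(\alpha+k)))$. So Theorems~\ref{thm:lower} and~\ref{thm:upper} imply Theorem~\ref{thm:main}.

\subsection{The Hubs-and-Posts Mechanism}

We rescale the interval to $[0,L]$. The mechanism has two parameters, positive even integers $L$ and $R\ge10$, which are chosen in Section~\ref{sec:cost}. Let $\eta=1/10$. For a finite set $T$, let $\nu(T)$ be the least number of sets of diameter at most $\eta$ that partition $T$. This number is monotone in $T$, and it grows by one when we add a point that is more than $\eta$ away from $T$. Let $S$ be the set of reported points.

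\paragraph{Hubs.}
We build a set $Z$ of \emph{hubs}, which is initially empty. A \emph{gap} is a component $(a,b)$ of $\mathbb R\setminus Z$. Let $a^+$ be the least even integer that is at least $a+3R$, and let $b^-$ be the greatest even integer that is at most $b-3R$ (infinite ends stay infinite). The \emph{core} of the gap is $\{t\in[0,L]:a^+\le t\le b^-\}$. The gap is \emph{wide} if its core is nonempty, and \emph{narrow} otherwise.

Process the agents in the order $1,\dots,n$. An agent is \emph{active} if, at her turn, her report lies in a wide gap at distance at least $R$ from its ends. If $|Z|<k$, an active agent \emph{founds} a hub at the point of that gap's core nearest to her report. If $|Z|=k$, an active agent is \emph{refused}. Other agents do nothing.

A hub is \emph{exact} if it equals its founder's report, and \emph{displaced} otherwise. Up to reflection, a displaced hub is $a^+$ for an older hub $a$, its \emph{parent}, and its founder lies in $[a+R,a^+)$. We call $(a,a^+)$ the \emph{home gap} of $a^+$. Home gaps are narrow, narrow gaps are never subdivided, and hubs are at least $3R$ apart.

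\paragraph{Posts and arms.}
These are defined from the final set $Z$. The \emph{posts} are the hubs together with the even integers at distance at least $1/4$ from every hub. Two consecutive posts bound a \emph{cell}, whose length is between $1/4$ and $9/4$. A cell is \emph{regular} if neither end is an exact hub. The ends of a regular cell are consecutive even integers.

A narrow gap is an \emph{arm} owned by its older end, or by its finite end if it is unbounded. A wide gap $(a,b)$ contains the arm $(a,a^+)$ owned by $a$ and the arm $(b^-,b)$ owned by $b$, whenever these ends are finite. Arms are disjoint, and each is divided into cells. We state all rules for an arm that lies to the right of its owner, and use their mirror images for the other arms.

Let $z$ own such an arm. Following parents from $z$ gives hubs $z=z_j,z_{j-1},\dots,z_0$, where $z_0$ is exact and $j\ge0$. A home gap is owned by the parent, so a displaced hub can own an arm only on the side away from its parent. Hence $z_0<\dots<z_j$ are consecutive hubs. The \emph{load} of the arm at a point $t>z$ is
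\[
\ell(t)=j+\nu\big(S\setminus(z_0,t)\big).
\]
It is nonincreasing in $t$. For a cell $[p,q]$ of the arm, put
\[
\hat p=\begin{cases}q&\text{if $q$ is an exact hub,}\\ p+1&\text{otherwise,}\end{cases}
\qquad\quad
q^*=\begin{cases}q+\frac12&\text{if $q$ is a displaced hub,}\\ q&\text{otherwise.}\end{cases}
\]
We use $\hat p$ only when $p$ is not a hub, and then $p+\frac14\le\hat p\le q\le q^*$.

\begin{definition}[Hubs-and-Posts]
All hubs are \emph{offered}. In addition, for each cell $[p,q]$ of each arm:
\begin{enumerate}
\item[(P)] If $p$ is not a hub, it is offered when $\ell(\hat p)\le k-1$, or when the cell is regular and $\ell(q^*)\le k-2$.
\item[(M)] If the cell is regular, a report in $[p,p+\frac12]\cup[q-\frac12,q]$ \emph{blocks} its midpoint $p+1$. An unblocked midpoint is offered when $\ell(q)\le k-2$, or when $p$ is a hub and $\ell(q)\le k-1$.
\end{enumerate}
Each agent \emph{picks} the offered point nearest to her report, with ties broken to the left. A facility is placed at each picked point, and any unused facilities duplicate one of these.
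\end{definition}

The load estimates how many facilities are needed elsewhere. It ignores the reports between $z_0$ and $t$, so an agent does not count against the post nearest to her. Midpoints let one facility serve a tight cluster that lies halfway between two posts. Blocking prevents a cluster from splitting between a midpoint and a post.

Offered points are at least $1/4$ apart. Picked points lie in $[0,L]$. Indeed, a point beyond $L$ can be offered only in an unbounded arm, whose load is constant beyond $L$. If $L$ is a post, it is then offered too. If $L$ is not a post, there is a hub within $1/4$ of $L$, and nothing is offered in $(L,L+2)$. The end $0$ is symmetric.

We must prove that at most $k$ points are picked, that the mechanism is truthful, and that its cost is small. We begin with two structural lemmas.

\begin{lemma}\label{lem:hubs}
\leavevmode
\begin{enumerate}
\item[(a)] The founders, together with any one refused agent, are pairwise at least $R$ apart.
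\item[(b)] If nobody is refused, every agent is within $3R+1$ of a hub. Moreover, every agent who is not at a hub lies in an arm, and if her gap is wide she is less than $R$ from the arm's owner.
\item[(c)] For a cell $[p,q]$ of an arm, the interval $(z_0,q^*)$ contains the founders of $z_1,\dots,z_j$. If the arm's gap is wide, it contains no other founder. If the gap is narrow, it contains no refused agent, and the only other founder it can contain is that of the gap's right end.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A point less than $R$ from a founder is either less than $R$ from her hub or inside its home gap. No later agent at such a point is active.

(b) After her turn, an agent who was not refused is less than $R$ from a hub or inside a narrow gap. Every point of $[0,L]$ in a narrow gap is within $3R+1$ of a hub.

(c) Every founder is at her hub or inside its home gap, and is at least $R$ from all other hubs. Every refused agent is in a wide gap, at least $R$ from all hubs. The interval $(z_0,q^*)$ consists of $z_1,\dots,z_j$, their home gaps, a part of the arm, and possibly $[q,q+\frac12)$ when $q$ is a displaced hub. The statement follows, since a gap can be the home gap only of its younger end.
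\end{proof}

\begin{lemma}\label{lem:offers}
\leavevmode
\begin{enumerate}
\item[(a)] If rule (P) or (M) offers a point for the cell $[p,q]$, then $\ell(q^*)\le k-1$ and $p$ is offered. So is $q$, unless it is the far end of an arm in a wide gap.
\item[(b)] If $|Z|=k$, nothing is offered inside a wide gap. If some agent is refused, only hubs are offered.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first two statements follow from the rules, because $\ell$ is nonincreasing. If $q$ lies inside the arm, then $q^*=q<\hat q$, so $\ell(\hat q)\le k-1$ and $q$ is offered. The far end of a narrow gap is a hub.

(b) Let $|Z|=k$. For an arm in a wide gap, Lemma~\ref{lem:hubs}(c) leaves $k-j$ founders outside $(z_0,q^*)$. For a narrow gap it leaves at least $k-j-1$ founders, and also a refused agent if there is one. In both situations of the statement, Lemma~\ref{lem:hubs}(a) gives $\ell(q^*)\ge k$, and part (a) applies.
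\end{proof}

\subsection{The Number of Facilities}

\begin{lemma}\label{lem:count}
At most $k$ points are picked.
\end{lemma}

\begin{proof}
This is clear if only hubs are offered, so assume otherwise. Then nobody is refused. Call a hub \emph{loose} if it is displaced and its home gap contains an offered point. Call all other hubs \emph{firm}. A report $u$ is a \emph{witness} for an offered point $v$ if $v$ is the unique nearest offered point of every point within $\eta$ of $u$.

\begin{claim}\label{cl:loose}
Let a loose hub $z$ own an arm on its right. If $u\in S$, $u\ge z+\frac12$ and $t>u+\eta$, then this arm has $\ell(t)\le k-1$.
\end{claim}

\begin{proof}
Lemma~\ref{lem:offers}(a), applied in the home gap of $z=z_j$, gives $(j-1)+\nu(S\setminus(z_0,z+\frac12))\le k-1$. The set in this formula contains $S\setminus(z_0,t)$ as well as $u$, which is more than $\eta$ away from it. So $j+\nu(S\setminus(z_0,t))\le k-1$.
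\end{proof}

\begin{claim}\label{cl:firm}
An agent within $\eta$ of the founder of a firm hub picks a firm hub.
\end{claim}

\begin{proof}
Let $z$ be the hub and $u$ its founder's report. If $z$ is exact, the agent picks $z$. Otherwise let its parent be $a<z$. Nothing is offered in $(a,z)$, so the agent picks $a$ or $z$. If she picks $a$, then $u\le(a+z)/2+\eta<z-1-\eta$. If $a$ were loose, Claim~\ref{cl:loose} would give $\ell(z-1)\le k-1$ in the arm $(a,z)$, and the post $z-2$ would be offered. Hence $a$ is firm.
\end{proof}

\begin{claim}\label{cl:split}
If two agents within $\eta$ of each other pick different points, then one of these points is a firm hub or has a witness.
\end{claim}

\begin{proof}
Let the points be $a<b$, and suppose that neither is a firm hub. Then both are integers. They are consecutive offered points, and both agents are within $\eta$ of $\mu=(a+b)/2$. By Lemma~\ref{lem:hubs}(b) and symmetry, we may assume that the agents lie in an arm to the right of its owner $z\le a$. If the gap is wide, then $b\le2\mu-z<z+2R+1$. So in every case $(a,b)$ lies in this arm, and the exception in Lemma~\ref{lem:offers}(a) does not arise. Let $u\in[\mu,\mu+\eta]$ be the report of the agent who picks $b$.

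If $a$ or $b$ were a midpoint, both ends of its cell would be offered. Then $b-a=1$, and the agent who picks the post would block the midpoint. So both points are posts. If $a$ is not a hub, Lemma~\ref{lem:offers}(a) gives $b=a+2$. If $a$ is a hub, it equals $z$ and is loose. Again $b=a+2$: otherwise $b-1\ge\mu+1>u+\eta$, and Claim~\ref{cl:loose} would make the post $b-2$ offered.

Thus $[a,b]$ is a regular cell whose midpoint is not offered. A report in $[a,a+\frac12]$ is a witness for $a$. A report in $[b-\frac12,b^*]$ is a witness for $b$; here we use that a report in $(b,b^*]$ blocks $b+1$. Suppose that there are no such reports. Then $a+1$ is unblocked and $\ell(b)=\ell(b^*)$. Because of $u$, we also have $\ell(b)\le\ell(a+1)-1$. If $a$ is not a hub, either condition of (P) now gives $\ell(b)\le k-2$. If $a$ is a loose hub, Claim~\ref{cl:loose} gives $\ell(b)\le k-1$. In both cases (M) offers $a+1$, a contradiction.
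\end{proof}

Among the arms that contain an offered point, take one with the least $j$, and assume that it lies to the right of its owner. By minimality, $z_0,\dots,z_j$ are firm. Let $[p,q]$ be its first cell for which (P) or (M) offers a point. Define a point $t$ and a set $E$ by the first case that applies:
\begin{itemize}
\item If the cell has an offered midpoint, let $t=q$ and $E=\{p,p+1\}\setminus Z$.
\item If $\ell(\hat p)\le k-1$, let $t=\hat p$ and $E=\{p\}$.
\item Otherwise, let $t=q^*$ and $E=\{p,q\}$.
\end{itemize}
In each case the rules give $\ell(t)+|E|\le k$. Let $T=S\setminus(z_0,t)$.

Every agent in $(z_0,t)$ picks a firm hub or a point of $E$. For agents in $(z_0,p]$ this follows from the choice of the cell. If there is an agent in $(p,t)$, then $q$ is offered, by Lemmas~\ref{lem:hubs}(b) and~\ref{lem:offers}(a). In the first case she picks $p+1$, since she does not block it. In the second she picks $p$, or she picks $q$ and $q$ is an exact hub. In the third she picks $p$ or $q$.

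Every firm hub outside $E\cup\{z_1,\dots,z_j\}$ has its founder in $T$. By Lemma~\ref{lem:hubs}(c), only the right end of the arm's gap needs checking. If its founder is inside this gap, it is loose. If its founder is elsewhere in $(z_0,t)$, we are in the third case and the hub is $q\in E$.

Partition $T$ into $\nu(T)$ classes of diameter at most $\eta$. Assign each picked point $v\notin E\cup\{z_1,\dots,z_j\}$ to a class as follows. If $v$ is a firm hub, use the class of its founder. Otherwise use the class of a witness for $v$ if one exists, and the class of any agent who picks $v$ if not. By the last two paragraphs, all these reports are in $T$.

This assignment is injective. Two firm hubs have different classes by Lemma~\ref{lem:hubs}(a). Any other point is picked by a member of its class, so by Claim~\ref{cl:firm} it does not share a class with a firm hub. If two such points shared a class, one of them would have a witness by Claim~\ref{cl:split}. The class would then contain a witness for it, so all its members would pick that point, a contradiction. Hence at most $|E|+j+\nu(T)=|E|+\ell(t)\le k$ points are picked.
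\end{proof}

\subsection{Truthfulness}

\begin{lemma}\label{lem:truth}
Hubs-and-Posts is truthful.
\end{lemma}

\begin{proof}
Consider an agent at $x$. Compare the run in which she reports $x$, with report set $S$, to a run in which she misreports, with report set $S'\supseteq S\setminus\{x\}$. In the truthful run she receives her nearest offered point. Suppose that the other run offers a point $y$ that is strictly closer to $x$ than every point offered in the truthful run. Then $x$ is not a hub in the truthful run. Let $(a,b)$ be the gap containing $x$ just before her turn. It is the same in both runs, and $y\in(a,b)$ because hubs are offered.

\emph{Step 1.} We show that in the truthful run $x$ and $y$ lie in a common arm, and that the rules for this arm would offer $y$ if loads and blocking were computed from $S'$.

If $(a,b)$ is narrow, then its owner, its cells and the hubs $z_0,\dots,z_j$ are the same in both runs, and we are done. If it is wide and $k$ hubs already exist, then $y$ cannot be offered, by Lemma~\ref{lem:offers}(b). So let it be wide, with fewer than $k$ hubs. The agent is not in the core, since she would then found a hub at $x$. By symmetry assume that $a<x<a^+$.

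In both runs no hub is placed in $(a,a^+)$, and this interval lies in an arm of $a$, because any new hub is younger than $a$. The cells in $[a,a^+-2]$ and their rules are the same in both runs. If $x<a+R$, then $y<a+2R<a^+-2$, and we are done. Otherwise the agent founds the displaced hub $a^+$ in the truthful run, so $y<a^+$. It remains to consider a point $y$ offered for the cell $[a^+-2,q']$ of the other run. Write $\ell'$ for the load in that run.
\begin{itemize}
\item If $q'$ is not an exact hub, then $q'=a^+$. The rules are those of the truthful run, except that $q^*$ may be $a^+$ instead of $a^++\frac12$. This only makes them stricter.
\item If $q'$ is an exact hub, then $a^+\le q'<a^++\frac14$, $y=a^+-2$ and $\ell'(q')\le k-1$. The report $q'\in S'$ is more than $\eta$ away from $S'\setminus(z_0,a^++\frac12)$. So $\ell'(a^++\frac12)\le k-2$, which is the second condition of (P) for the cell of the truthful run.
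\end{itemize}

\emph{Step 2.} From now on we use the hubs and cells of the truthful run, with the arm to the right of its owner. Removing reports can only help a point to be offered. So $y$ satisfies (P) or (M) for some cell $[p,q]$ when the report set is $S\setminus\{x\}$. Write $\ell^-$ for the corresponding load. Then $\ell^-(q^*)\le k-1$, and $\ell(t)=\ell^-(t)$ for all $t>x$.

Let $h$ be the post nearest to $x$, taking the larger one in a tie. In each case of Step 1, $h$ is a hub or lies inside the arm. If $h\ge q$, then $h$ is offered in the truthful run. Indeed, if $h$ is not a hub, then neither is $q$, so $q^*=q<\hat h$. Also $x<\hat h$, and therefore $\ell(\hat h)=\ell^-(\hat h)\le k-1$.

Suppose that $y=p$. If $h\ge q$, then $h$ is offered and is at least as close to $x$ as $y$. If $h\le p$, then $x<\hat p$, so $x$ does not affect the conditions of (P), and $y$ is offered. Both conclusions contradict the choice of $y$.

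Suppose that $y=p+1$. If $x\ge q-\frac12$, then $h\ge q$, so $h$ is offered and is at least as close as $y$. Hence $x<q-\frac12$ and $\ell(q)=\ell^-(q)$. It follows that $p$ is offered, either as a hub or by the second condition of (P). Since $y$ is strictly closer than $p$, we have $x>p+\frac12$. So $x$ does not block $y$, and $y$ is offered in the truthful run. This is again a contradiction.
\end{proof}

\subsection{The Cost}\label{sec:cost}

\begin{lemma}\label{lem:cost}
On $[0,L]$, Hubs-and-Posts satisfies the following bounds.
\begin{enumerate}
\item[(a)] If $\OPT<R/2$ or $L<3Rk$, then nobody is refused and $MC\le3R+1$.
\item[(b)] If $\OPT\le1/20$, then $MC\le9/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that an agent is refused. Lemma~\ref{lem:hubs}(a) gives $k+1$ agents pairwise at least $R$ apart, so $\OPT\ge R/2$. The $k$ hubs and a point in the core of her gap are pairwise at least $3R$ apart, so $L\ge3Rk$. Under either hypothesis, then, nobody is refused, and Lemma~\ref{lem:hubs}(b) applies.

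(b) Here $\nu(S)\le k$ and nobody is refused. Consider an agent at a point $x$ more than $9/4$ away from all hubs. She lies in an arm, say to the right of its owner. The first post $h\ge x$ satisfies $h\le x+9/4$, and it lies inside the arm by Lemma~\ref{lem:hubs}(b). Also $\hat h\ge x+\frac14$. The founders of $z_1,\dots,z_j$ and the point $x$ give $j+1$ reports in $(z_0,\hat h)$ that are more than $\eta$ away from each other and from $S\setminus(z_0,\hat h)$. So $\ell(\hat h)+1\le\nu(S)\le k$, and $h$ is offered.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $R$ be the largest even integer that is at most $\alpha/60$, and let $L=R\cdot\max\{30R,2k\}$. Since $\alpha\ge600$, we have $R\ge10$ and $R\ge\alpha/75$. By Lemmas~\ref{lem:count} and~\ref{lem:truth}, the mechanism is well defined and truthful. We check that $MC\le\alpha\OPT+9/4$ on $[0,L]$.
\begin{itemize}
\item If $\OPT\le1/20$, this is Lemma~\ref{lem:cost}(b).
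\item If $\OPT>1/20$ and Lemma~\ref{lem:cost}(a) applies, then $MC\le3R+1\le\alpha\OPT+1$.
\item Otherwise $\OPT\ge R/2$ and $L\ge3Rk$. Then $L=30R^2$, and $MC\le L\le\alpha R/2\le\alpha\OPT$.
\end{itemize}
Finally,
\[
L\ge\frac{\alpha}{75}\max\Big\{\frac{2\alpha}{5},\,2k\Big\}\ge\frac{\alpha(\alpha+k)}{225}.
\]
After scaling back to $[0,1]$, the additive term is $9/(4L)\le510/(\alpha(\alpha+k))$.
\end{proof}

\section{Discussion and Open Problems}

We determined, up to absolute constants, which combinations of multiplicative and additive error deterministic truthful mechanisms can guarantee for the maximum cost on an interval. The two proofs give the same explanation of the formula. Errors of size $\beta$ on tight clusters force a coarser structure at scale $\alpha\beta$. This structure can be sustained only if $k$ such lengths cover the interval, or if one more factor of $\alpha$ does. That is, $\alpha\beta(\alpha+k)$ must be bounded below by a constant. We did not optimize the constants.

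Several questions remain. Our mechanism uses an order on the agents, and we do not know whether an anonymous mechanism can match it. Our lower bound needs many agents, and the tradeoff may be better for a fixed small population. It would also be interesting to find the corresponding tradeoff for the average cost, and for cycles, trees and higher-dimensional domains.

\end{document}
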